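# The Sample Complexity of Exploration under an Arbitrary Product Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of trials needed to find an ε-optimal arm among $n$ Bernoulli arms, with probability at least $1-\delta$, when the means are drawn from a known prior. Mannor and Tsitsiklis (2004) exhibited a prior that requires order $(n/\varepsilon^2)\log(1/\delta)$ trials. We treat every prior under which the means are independent, with no regularity or symmetry assumption. For both the expected and the maximum number of trials, we give a lower bound that is computed from stopping problems for single arms. We also give a polynomial-time policy that attains the bound up to a constant factor and an additive term $O(\varepsilon^{-2}\log^2(n/\varepsilon\delta))$. Its error probability is at most $(1+\zeta)\delta$, for any fixed $\zeta>0$. For the maximum number of trials, we either relax ε to $(1+\zeta)\varepsilon$ or lose a factor $O(\log\log(1/\delta))$. Finally, we show that without independence no efficient policy has these constant-factor guarantees, unless NP = RP.

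## 1. Introduction

In the exploration version of the multi-armed bandit problem, a decision maker tries $n$ arms with unknown mean rewards and then commits to one of them. The chosen arm should be within ε of the best with probability at least $1-\delta$. The question is how many trials this takes.

When nothing is known about the means, the worst-case answer is $\Theta((n/\varepsilon^2)\log(1/\delta))$ (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). For policies that must identify the best arm exactly on all Gaussian instances, the complexity of each instance is now known as well (Aronow et al., 2026; Yao et al., 2026).

Mannor and Tsitsiklis also examined prior knowledge. Under one prior it saves nothing (their Theorem 9). When the means are known up to a permutation, the expected number of trials falls to $\Theta((n+\log(1/\delta))/\varepsilon^2)$, although the maximum number does not fall (their Theorems 11, 13 and 14). These are worst-case results. They leave open what a *given* prior is worth, and how it should be used.

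The Bayes-optimal policy solves a dynamic program whose size is exponential in $n$, so the ranking and selection literature often uses look-ahead approximations (Gupta and Miescke, 1996; Frazier et al., 2008). Optimal policies are known for special two-valued priors, such as an infinite supply of coins (Chandrasekaran and Karp, 2014) or one drifting Brownian motion in a uniformly random position (arXiv:2612.45534). Work on more general priors (Jang et al., 2024; arXiv:2612.24843) concerns exact identification and the effect of near ties on the dependence on δ.

This paper addresses all product priors, under both criteria of Mannor and Tsitsiklis. We show that exploration separates into *searching* for a candidate and *certifying* it against the other arms. The certification cost is essentially a sum of single-arm costs, and it can be computed in advance for every candidate. The search then seeks a candidate that is cheap to certify, and it is handled by an index rule. To our knowledge, this is the first constant-factor guarantee of its kind for general independent priors.

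The closest earlier results are approximation algorithms. Guha and Munagala (2007) obtain a constant fraction of the optimal expected mean of the selected arm; see also Guha (2026). Such a guarantee does not control a small error probability. Gan et al. (2021) treat general active testing with a factor logarithmic in the number of hypotheses, and that number is exponential in $n$ for a product prior. When one probe reveals an arm's value exactly, related problems were studied by Goel et al. (2010) and Wang et al. (2022), and Al-Thani et al. (2025) obtain a constant factor for $\delta=0$. Treating a block of order $\varepsilon^{-2}\log(n/\delta)$ trials as one probe can lose a factor of that size.

We borrow several ideas. Searching and then validating is the plan of Table 1 in Mannor and Tsitsiklis (2004). Section 4 uses the index theorem of Dumitriu et al. (2003) and the retirement argument of Whittle (1980). Stopping at a rate inversely proportional to the current cost comes from Ma and Tzamos (2023). Fixing local decisions at random so that an index theorem applies appears in Scully and Doval (2024). Section 5 uses exponential costs, as in the risk-sensitive bandits of Denardo et al. (2007). The main new ingredients are the uniform estimate of the certification cost (Theorem 2) and a search that competes with all target qualities at once (Lemma 8).

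### Paper Outline

Section 2 defines the problem and states the main result. Section 3 determines the cost of certification. Sections 4 and 5 give lower and upper bounds for the expected and the maximum number of trials. Section 6 treats dependent priors, and Section 7 concludes.

## 2. Problem Definition

There are $n\ge2$ coins. Their biases $p_i$ are independent, with known laws $\rho_i$ on $[0,1]$. Given the biases, all trials are independent. A *policy*, possibly randomized, tries coins one at a time, stops after $T<\infty$ trials, and selects a coin $I$. It is $(\varepsilon,\delta)$-*correct* if
$$\mathbf P\big(p_I>\max_i p_i-\varepsilon\big)\ge1-\delta ,$$
where $\mathbf P$ includes the prior. Let $T_E$ be the infimum of $\mathbf E[T]$ over these policies. Let $T_P$ be the least $B$ such that one of them has $T\le B$ almost surely.

The *state* $s$ of a coin consists of its number of trials $t(s)$ and its number of heads. We consider only states of positive probability. We write $o$ for the initial state and $\rho_i^s$ for the posterior law of $p_i$. The state sequences of the coins are independent Markov chains. Given the history of any policy, the biases are independent, with the posterior laws of the current states.

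**Theorem 1** *For every $\zeta\in(0,1)$ there is a constant $c$ with the following property. For every product prior and all $\varepsilon,\delta\in(0,1/2]$, let $A_0=\varepsilon^{-2}\log^2(n/\varepsilon\delta)$. The constructions of Sections 3–5 give:*

*(a) an $(\varepsilon,(1+\zeta)\delta)$-correct policy with $\mathbf E[T]\le c(T_E+A_0)$;*

*(b) a $((1+\zeta)\varepsilon,(1+\zeta)\delta)$-correct policy with $T\le c(T_P+A_0)$;*

*(c) an $(\varepsilon,(1+\zeta)\delta)$-correct policy with $T\le c(T_P\log\log(8/\delta)+A_0)$.*

*For fixed $\zeta$ and finitely supported priors, these policies use a number of real operations polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the support sizes.*

**Remarks:**

(a) The constant does not depend on the prior, $n$, ε or δ. The term $A_0$ is the cost of estimating logarithmically many coins.

(b) The policies are not told $T_E$ or $T_P$. Theorems 5 and 7 give quantities, built from single-coin problems, that bound the sample complexity from both sides.

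We fix $\eta$, with $1/\eta\ge2$ an integer, and put $\alpha=1/(1-\eta)$. Then $1+\eta\le e^\eta\le\alpha\le2$. We take $\eta$ small enough that $\alpha^{24}\le1+\zeta$. We also fix an integer $q$ with $2(1+\log q)\le\eta q$, and define
$$\xi=\eta\delta,\qquad m=\Big\lceil \frac8{\varepsilon^2}\log\frac{2n}\xi\Big\rceil,\qquad N=nm,$$
$$\ell=(3q+4)\log\frac N\xi,\qquad A=m\Big(1+\frac{4\ell}\eta+\frac1{\eta^2}\Big).$$
Thus $A=O(A_0)$. The constructions below are valid for all $\varepsilon\in(0,1]$. A policy is *bounded* if it tries no coin more than $N$ times.

## 3. The Cost of Certifying a Coin

When coin $i$ is the candidate, we call coin $j$ a *threat* if $p_j\ge p_i+\varepsilon$. The probability that a threat exists is not additive over $j$, and the union bound can be loose by a factor of order $n$. We therefore begin by linearizing it.

Let $b_a=\log(q/a)$ for $a=1,\dots,q$, and let $h(u)=q^{-1}\sum_a\min\{u,b_a\}$. Almost everywhere, $0\le e^{-u}-h'(u)\le\min\{1/q,e^{-u}\}$. Integration gives
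$$0\le1-e^{-u}-h(u)\le q^{-1}\min\{u,1+\log q\}.$$
Since $1-e^{-u}\ge\min\{u,1\}/2$, the choice of $q$ yields
$$h(u)\le 1-e^{-u}\le\alpha h(u),\qquad u\ge0. \tag{1}$$

Let $X_i$ consist of $0$, $2$, and the quantiles $\min\{z:\rho_i^s([0,z])\ge k\xi\}$, for all integers $1\le k\le1/\xi$ and all states with $t(s)\le N$. A *plan* is a triple $\omega=(i,s,x)$ with $t(s)\le N$ and $x\in X_i^q$. It defines a number and a measure,
$$\beta=\frac1q\sum_a b_a\,\rho_i^s([0,x_a)),\qquad \nu(dz)=\frac1q\sum_a 1\{z\ge x_a\}\,\rho_i^s(dz).$$
By the definition of $h$, every nonnegative function $\Sigma$ satisfies
$$\int h(\Sigma)\,d\rho_i^s\le\beta+\int\Sigma\,d\nu. \tag{2}$$
A coin has at most $N^2$ states with $t(s)\le N$, and $|X_i|\le N^3/\xi$. Hence
$$(\text{number of plans})\cdot e^{-\ell}\le N^3(N^3/\xi)^qe^{-\ell}\le\xi^2/N. \tag{3}$$

Fix a price $\lambda>0$ for errors. A *test* tries one coin $\tau\le m$ further times, adaptively, and then *flags* or *dismisses* it. Under plan $\omega$, a test of coin $j\ne i$ costs
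$$\tau+m\,1\{\text{flag}\}+\lambda\,\nu([0,p_j-\varepsilon])\,1\{\text{dismiss}\}.$$
Let $c_j^\omega(s')\in[0,m]$ be the least expected cost from state $s'$. It is found by backward induction over $O(m^2)$ states. We define the *certification cost* $G_i^\lambda$ by
$$C(\omega)=\sum_{j\ne i}c_j^\omega(o),\qquad G_i^\lambda(s)=m+\min_{x\in X_i^q}\big\{\lambda\beta+C(i,s,x)\big\}.$$
It depends on the state of coin $i$ alone. Taking $x=0$ shows that $m\le G_i^\lambda\le N$.

For fixed $x$ and fixed tests, the total cost is affine in $\rho_i^s$. So, as coin $i$ is tried, $G_i^\lambda$ is a minimum of finitely many martingales, and hence a supermartingale. For the same reason, $c_j^\omega$ is a supermartingale as coin $j$ is tried.

> **Input:** A price $\lambda$, a candidate $I$, and the current states $S_1,\dots,S_n$.
>
> 1. Take a plan $\omega$ that attains $G_I^\lambda(S_I)$. For each $j\ne I$, take a test that attains $c_j^\omega(S_j)$.
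> 2. Let $\sigma_j(z)$ be the current probability that this test dismisses $j$ and $p_j\ge z+\varepsilon$. Let $\Sigma=\sum_{j\ne I}\sigma_j$. Flag every $j$ for which some $z$ has $\sigma_j(z)>\eta$ and $\Sigma(z)\le1/\eta$.
> 3. Run the tests of the remaining coins $j\ne I$.
> 4. Try $I$ and every flagged coin $m$ more times. Select the one with the largest average in these trials if that average exceeds the average of $I$ by at least $\varepsilon/2$. Otherwise select $I$.

Table 1: Certification of a candidate.

The next theorem says that every policy pays the certification cost of the coin it selects, in trials or in risk, however it interleaves its trials. It also says that this cost suffices.

**Theorem 2** *Fix $\lambda>0$ and a bounded policy. Let $T$, $I$ and $S_1,\dots,S_n$ be its number of trials, its selection and its final states.*

*(a) Let $L$ be the posterior probability that $I$ is not ε-optimal. With probability at least $1-\xi^2/N$,*
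$$G_I^\lambda(S_I)\le4T+\alpha\lambda(L+\xi)+A .$$

*(b) Follow the policy by Table 1. Given the policy's history, let $T_c$ be the expected number of further trials, and let $L_c$ be the probability that a threat is dismissed. The conditional error probability is at most $L_c+\xi$. With probability at least $1-\xi^2/N$,*
$$T_c+\lambda L_c\le\alpha^3G_I^\lambda(S_I)+A .$$
*With $4N$ added on the right, this inequality always holds.*

**Proof** We start with two lemmas.

**Lemma 3** *Let $Y_j$ be a $[0,1]$-valued function of the state of coin $j$. Let $y_j^-$ and $y_j^+$ be the least and greatest expectations of $Y_j$ at a stopping time, at most $N$, of coin $j$ alone. Under any bounded policy, each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum_jY_j(S_j)\ge(1-\eta)\sum_jy_j^--\frac\ell\eta,\qquad \sum_jY_j(S_j)\le\alpha\sum_jy_j^++\frac\ell\eta .$$

**Proof** Let $u_j(s)$ be the greatest expectation of $e^{-\eta Y_j}$ obtainable from state $s$ by stopping no later than trial $N$. A trial changes only one factor of $\prod_ju_j$, and does not increase it in expectation. The product is therefore a supermartingale under every bounded policy. Since $e^{-\eta y}\le1-\eta(1-\eta)y$ on $[0,1]$,
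$$\mathbf E\Big[e^{-\eta\sum_jY_j(S_j)}\Big]\le\prod_ju_j(o)\le e^{-\eta(1-\eta)\sum_jy_j^-}.$$
Markov's inequality gives the first claim. The second follows in the same way from $e^{\eta y}\le1+\eta\alpha y$. □

**Lemma 4** *For every $i$, every $s$ with $t(s)\le N$, and every nonincreasing $\Sigma\ge0$, some plan $(i,s,x)$ satisfies*
$$\beta+\int\Sigma\,d\nu\le\int h(\Sigma)\,d\rho_i^s+\xi .$$

**Proof** Fix $a$, and let $u=\rho_i^s(\Sigma>b_a)$. If $u+\xi>1$, take $x_a=2$. Otherwise, let $x_a$ be the quantile at the multiple of $\xi$ in $(u,u+\xi]$. In both cases $\Sigma\le b_a$ on $[x_a,1]$, and $\rho_i^s([0,x_a))\le u+\xi$. Thus
$$b_a\,\rho_i^s([0,x_a))+\int_{[x_a,1]}\Sigma\,d\rho_i^s\le\int\min\{\Sigma,b_a\}\,d\rho_i^s+b_a\xi .$$
Average over $a$, noting that $q^{-1}\sum_ab_a\le1$ by Eq. (1). □

We now prove part (a). Fix a plan $\omega=(i,s,x)$. For $j\ne i$, let
$$d_j(s')=\lambda\int\rho_j^{s'}([z+\varepsilon,1])\,\nu(dz),\qquad Y_j(s')=\min\Big\{1,\frac{2t(s')+d_j(s')}{2m}\Big\},$$
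and let $Y_i=0$. Here $d_j$ is the expected cost of dismissing coin $j$ at once.

Any stopping time $\tau$ of coin $j$ defines a test. If $\tau\le m$, we stop at $\tau$ and take the cheaper decision. Otherwise we flag after $m$ trials. In either case the cost, with dismissal charged at $d_j$, is at most $2m$ times the value of $Y_j$ at time $\tau$. Hence $y_j^-\ge c_j^\omega(o)/2m$. By Lemma 3 and Eq. (3), with probability at least $1-\xi^2/N$,
$$C(\omega)\le\alpha\Big(2T+\sum_{j\ne i}d_j(S_j)+\frac{2m\ell}\eta\Big)\quad\text{for all plans }\omega. \tag{4}$$

Let $\Sigma(z)=\sum_{j\ne I}\rho_j^{S_j}([z+\varepsilon,1])$. By posterior independence and Eq. (1),
$$L\ge\int(1-e^{-\Sigma})\,d\rho_I^{S_I}\ge\int h(\Sigma)\,d\rho_I^{S_I}.$$
Apply Eq. (4) to the plan that Lemma 4 gives for $I$, $S_I$ and $\Sigma$. For this plan, $\sum_jd_j(S_j)=\lambda\int\Sigma\,d\nu$. We obtain
$$G_I^\lambda(S_I)\le m+4T+\alpha\lambda(L+\xi)+4m\ell/\eta,$$
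which proves part (a).

For part (b), Hoeffding's inequality shows that all averages in Step 4 are less than $\varepsilon/4$ from their means, except with probability $\xi$. Suppose this holds and no threat is dismissed. If $I$ is kept, then no flagged coin is a threat either. If another coin is selected, it is better than $I$ and within $\varepsilon/2$ of the best flagged coin. In both cases the selection is ε-optimal.

Now let $\sigma_j$ and $\Sigma$ be as in Step 2. Each coin flagged there has a witness $z$. Since the $\sigma_j$ are nonincreasing, the smallest witness serves for all of these coins. So at most $\eta^{-2}$ coins are flagged in Step 2.

Given $p_I=z$, a threat is dismissed with probability $1-\prod_j(1-\sigma_j(z))$, the product being over the coins tested in Step 3. We claim that this is at most $\alpha(1-e^{-\Sigma(z)})$. If $\Sigma(z)>1/\eta$, the bound is at least 1. Otherwise each tested coin has $\sigma_j(z)\le\eta$, so the probability is at most $1-e^{-\alpha\Sigma(z)}$, and the claim follows by concavity.

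Equations (1) and (2) now give $L_c\le\alpha^2(\beta+\int\Sigma\,d\nu)$. The sum $\sum_jc_j^\omega(S_j)$ equals $\lambda\int\Sigma\,d\nu$ plus the expected cost of the tests' trials and flags. Therefore
$$T_c+\lambda L_c\le\frac m{\eta^2}+\alpha^2\Big(m+\lambda\beta+\sum_{j\ne I}c_j^\omega(S_j)\Big).$$
The last sum is always at most $N$. Since $c_j^\omega$ is a supermartingale, Lemma 3 applies with $Y_j=c_j^\omega/m$ and $y_j^+=c_j^\omega(o)/m$. With Eq. (3), it bounds the sum by $\alpha C(\omega)+m\ell/\eta$ for all plans at once, with probability at least $1-\xi^2/N$. Both claims follow. □

## 4. The Expected Number of Trials

By Theorem 2, it remains to find a coin with a small certification cost. Each coin can be either tried or nominated as the candidate, so the index theorem does not apply directly. We remove this choice by randomization.

Fix $\lambda$, write $G_i=G_i^\lambda$, and define
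$$\pi_i(s)=\min\Big\{1,\frac1{\eta G_i(s)}\Big\}\ \text{ if } t(s)<N,\qquad \pi_i(s)=1\ \text{ if } t(s)=N.$$
A *move* on coin $i$ in state $s$ nominates it with probability $\pi_i(s)$, at cost $G_i(s)$. Otherwise the move tries the coin, at cost 1. The game ends at the first nomination. Let $V(\lambda)$ be its least expected total cost.

We use the following theorem of Dumitriu et al. (2003). Consider independent finite Markov chains with positive expected move costs, each with a target that is reachable from all of its states. One chain is moved at a time, until some chain reaches its target. The *grade* of a state is the least $y$ such that moving is optimal when that chain is played alone with the option of quitting at cost $y$. Then it is optimal always to move a chain of least grade, and the grades can be computed in polynomial time.

Let $W_i$ be the largest grade that coin $i$ visits before nomination, when it is moved alone. The $W_i$ are independent, and
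$$V(\lambda)=\mathbf E\big[\min_iW_i\big]. \tag{5}$$
To see this, add a chain that ends the game in one move, at cost $y$. Its grade is $y$. The optimal cost is concave in $y$, and rises from 0 to $V(\lambda)$. For almost every $y$, its slope is the probability that the added chain is used, namely $\mathbf P(\min_iW_i>y)$. Integration gives Eq. (5).

The *index policy* moves a coin of least grade until one is nominated, and then applies Table 1.

**Theorem 5** *For every product prior and every $\lambda>0$:*

*(a) Every policy, with error probability $\delta'$, satisfies*
$$V(\lambda)\le\frac6\eta\,\mathbf E[T]+\alpha^2\lambda(\delta'+\xi)+4A .$$

*(b) The index policy satisfies*
$$\mathbf E[T]+\lambda\,\mathbf P(\text{error})\le\alpha^3V(\lambda)+\lambda\xi+2A .$$

Thus the optimal Bayes risk, the infimum of $\mathbf E[T]+\lambda\mathbf P(\text{error})$, is given by Eq. (5) up to a constant factor and an additive $O(A+\lambda\xi)$.

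**Proof** We first show that the randomization costs little.

**Lemma 6** *Every bounded policy satisfies $V(\lambda)\le\mathbf E\big[(1+1/\eta)T+\alpha G_I(S_I)\big]$.*

**Proof** Play the game by making a move on coin $i$ whenever the policy would try it. There are at most $T$ such moves. Each has conditional expected cost at most $1+\pi_iG_i\le1+1/\eta$.

If the policy stops before any nomination, move coin $I$ until it is nominated. Since $G_I$ is a supermartingale, the conditional expected nomination cost is at most $G_I(S_I)$. In every state, $1-\pi_I\le\eta\pi_IG_I$. Summing over the moves, the expected number of further trials is at most $\eta$ times the expected nomination cost. This last stage therefore costs at most $(1+\eta)G_I(S_I)$ in conditional expectation. □

For part (a), cut the given policy off after $N$ trials, selecting an arbitrary coin if it has not stopped. On the event that it is cut off, $G_I(S_I)\le N\le T$. On the complement we use Theorem 2(a), and we use $G_I\le N$ on the exceptional event of that theorem. The truncated policy thus satisfies
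$$\mathbf E[G_I(S_I)]\le4\mathbf E[T]+\alpha\lambda(\delta'+\xi)+A+1 .$$
Lemma 6 gives part (a), because $9+1/\eta\le6/\eta$.

For part (b), the search stage is a bounded policy. Its expected number of trials and $\mathbf E[G_I(S_I)]$ add up to $V(\lambda)$. Taking expectations in Theorem 2(b) proves the claim, since the exceptional event adds at most $4\xi^2\le A$. □

**Proof of Theorem 1(a)** Use the index policy with the least $\lambda\in\{2^kA/\xi:k\ge0\}$ such that
$$V(\lambda)\le\alpha^2\lambda(\delta+2\xi).$$
By Theorem 5(a), this condition holds whenever $\lambda\xi\ge6T_E/\eta+4A$. Hence $A\le\lambda\xi\le12T_E/\eta+8A$. By Theorem 5(b),
$$\mathbf E[T]+\lambda\,\mathbf P(\text{error})\le\alpha^5\lambda(\delta+5\xi)\le\alpha^{10}\lambda\delta .$$
So the error probability is at most $\alpha^{10}\delta$. Since $\lambda\delta=\lambda\xi/\eta$, we also have $\mathbf E[T]=O(T_E+A)$.

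For the running time, note that $T_E\le T_P\le N$, because $m$ trials of each coin suffice. Only $O(\log N)$ prices are therefore examined. For fixed $q$ there are polynomially many plans, and each requires $n-1$ backward inductions of polynomial size. □

## 5. Pathwise Sample Complexity

A search with a small expected cost may overrun a fixed budget with probability much larger than δ. We therefore need a different search.

Fix integers $1\le K\le B\le N$. A $(B,K)$-*policy* always makes at most $B$ trials in all, and at most $K$ trials of any one coin. A coin is *complete* when it has been tried $K$ times.

The *levels* are the numbers $\xi,\alpha\xi,\alpha^2\xi,\dots$ that are smaller than 1. There are at most $1+\eta^{-1}\log(1/\xi)\le N/\xi$ of them. To level $r$ we attach the price
$$\lambda_r=\frac{B+A}{\eta r}.$$
The *score* $g_i(s)$ of a complete coin is the least level $r$ with $G_i^{\lambda_r}(s)\le\alpha^9\lambda_rr$, or 1 if there is none. A coin *achieves* $r\in[0,1)$ if it is complete and its score is at most $r$.

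For $\gamma>0$, define by backward induction
$$\phi_i(s;r,\gamma)=\begin{cases}1\{g_i(s)>r\},&t(s)=K,\\[2pt] \min\big\{1,\;e^\gamma\,\mathbf E[\phi_i(S';r,\gamma)\mid s]\big\},&t(s)<K,\end{cases}$$
where $S'$ is the next state. An incomplete coin is $(r,\gamma)$-*active* if $\phi_i(s;r,\gamma)<1$. An $(r,\gamma)$-*run* tries a coin for as long as it is active. The run *succeeds* if the coin then achieves $r$, and *fails* otherwise. By the recursion, the length $\tau$ of a run from state $s$ satisfies
$$\mathbf E\big[e^{\gamma\tau}1\{\text{the run fails}\}\mid s\big]=\phi_i(s;r,\gamma)\le1. \tag{6}$$

Let $k_0=\lceil\log_2\log(1/\xi)\rceil$, and let $\gamma_k=2^k\eta/(2B)$ for $0\le k\le k_0$. Define
$$f(r)=\max_k\;e^{-2\gamma_kB}\prod_i\phi_i(o;r,\gamma_k),\qquad \Psi(B,K)=\int_0^1f(r)\,dr .$$

> Throughout, $R$ is the least score of a complete coin, or 1 if no coin is complete.
>
> 1. For $k=k_0,k_0-1,\dots,0$, carry out *phase* $k$: while some coin is $(r,\gamma_k)$-active for some level $r<R$, take the least such $r$ and make an $(r,\gamma_k)$-run on such a coin. Break ties by coin number.
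> 2. Cut Step 1 off after $t_0=(k_0+1)K+8B(1+\eta^{-2})$ trials.
> 3. If $R=1$, select any coin. Otherwise apply Table 1, at price $\lambda_R$, to a coin of score $R$. If this would exceed $2\alpha^{13}(B+A)/\eta+A$ trials, stop and select any coin.

Table 2: A policy with a bounded number of trials.

**Theorem 7** *For every product prior:*

*(a) Every $(B,K)$-policy, with error probability $\delta'$, satisfies $\Psi(B,K)\le\alpha(\delta'+2\xi)$.*

*(b) The policy in Table 2 has error probability at most $\alpha^{16}(\Psi(B,K)+4\xi)$. It always makes at most $c(B+A)+(k_0+1)K$ trials, where $c$ depends only on $\eta$.*

**Proof** For part (a), let the policy complete coin $I$ after selecting it. The resulting policy is bounded, makes at most $2B$ trials, and still has $\mathbf E[L]=\delta'$.

With probability at least $1-\xi$, Theorem 2(a) holds at all the prices $\lambda_r$. On this event, every level $r\ge L+\xi$ satisfies
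$$G_I^{\lambda_r}(S_I)\le8B+\alpha\lambda_rr+A\le(\alpha+8\eta)\lambda_rr\le\alpha^9\lambda_rr .$$
It follows that $g_I(S_I)\le\alpha(L+\xi)$ on this event, and so $\mathbf E[g_I(S_I)]\le\alpha(\delta'+2\xi)$.

By the recursion for $\phi_i$, the process $e^{\gamma t}\prod_i\phi_i(\cdot\,;r,\gamma)$ is a submartingale in the number $t$ of trials. It is zero if some coin achieves $r$, and is otherwise at most $e^{2\gamma B}$. Hence $f(r)\le\mathbf P(g_I(S_I)>r)$. Integrating over $r$ proves part (a).

Part (b) rests on the following lemma, which matches this lower bound for all $r$ at once.

**Lemma 8** *At the start of Step 3, $\mathbf P(R>r)\le\alpha^3f(r)+\xi$ for every $r\in[0,1)$.*

**Proof** If $r<\xi$, then $f(r)=e^{-\eta}$ and there is nothing to prove. We may therefore assume that $r$ is a level. Consider Step 1 without the cutoff, and let $D_k$ be the number of trials made by the end of phase $k$.

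A successful run ends its phase. Indeed, it makes $R$ at most the level of the run, and no other coin is active at a smaller level. Successful runs therefore use at most $(k_0+1)K$ trials in all.

Fix $k$. On the outcome sequence of each coin $i$, consider the $(r,\gamma_k)$-run from the initial state, whether or not the policy makes it. Let $\tau_i$ be its length, let $Q=\sum_i\tau_i$, and let $U_k$ be the event that all these runs fail. By independence and Eq. (6),
$$\mathbf E\big[e^{\gamma_kQ}1_{U_k}\big]\le e^{2\gamma_kB}f(r). \tag{7}$$

Suppose that $R>r$ at the end of phase $k$. Then no coin is $(r,\gamma_k)$-active, so each coin $i$ has been tried at least $\tau_i$ times. No coin achieves $r$, so $U_k$ occurs. By considering the last phase completed within $t_0$ trials, we obtain
$$\mathbf P(R>r)\le\mathbf P(D_{k_0}>t_0)+\mathbf P(U_0)+\sum_{k=1}^{k_0}\mathbf P(U_k,\ D_{k-1}>t_0). \tag{8}$$
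By Eq. (7), $\mathbf P(U_0)\le e^\eta f(r)\le\alpha f(r)$.

To bound the $k$th term of the sum, condition on the first $\tau_i$ outcomes of every coin $i$. This determines $Q$ and $U_k$. Call all later trials *new*. Since the $\tau_i$ are stopping times, the coins continue from these points as independent Markov chains with unchanged transition probabilities.

Let $Z_l$ be the number of new trials in the failed runs of phase $l$. At the start of any run, the conditioning determines whether the run will contain new trials. If it will, its new part is itself a run from a known state. By Eq. (6), the product of the factors
$$e^{\gamma_l\cdot(\text{new trials in the run})}\,1\{\text{the run fails}\}$$
over the successive runs of phase $l$ is a nonnegative supermartingale. Only the last run can succeed, so this product attains the value $e^{\gamma_lZ_l}$. The maximal inequality gives
$$\mathbf P(Z_l\ge z\mid\text{the conditioning and the earlier phases})\le e^{-\gamma_lz}. \tag{9}$$

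Put $\theta=\gamma_k/4$. By Eq. (9), the conditional expectation of $\exp\big(\theta\sum_{l\ge k-1}Z_l\big)$ is at most
$$\prod_{l\ge k-1}\frac1{1-\theta/\gamma_l}\le\prod_{a\ge1}\frac1{1-2^{-a}}<4 .$$
Moreover, $D_{k-1}\le(k_0+1)K+Q+\sum_{l\ge k-1}Z_l$. Markov's inequality and Eq. (7) now yield
$$\mathbf P(U_k,\ D_{k-1}>t_0)\le4e^{-2\gamma_kB(1+\eta^{-2})}\,\mathbf E\big[e^{\theta Q}1_{U_k}\big]\le4e^{-2^k/\eta}f(r).$$
Since $e^{-x}\le1/(2x)$, these terms add up to at most $2\eta f(r)$.

Finally, the argument for Eq. (9) also applies with no conditioning, all trials being new. It gives
$$\mathbf P(D_{k_0}>t_0)\le e^{-8\gamma_{k_0}B/\eta^2}\le e^{-2^{k_0}}\le\xi.$$
The lemma follows from Eq. (8), since $\alpha+2\eta\le\alpha^3$. □

Integrating over $r$ gives $\mathbf E[R]\le\alpha^3\Psi(B,K)+\xi$. With probability at least $1-\xi$, Theorem 2(b) holds for the search at all the prices $\lambda_r$. On this event, if $R<1$, then
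$$T_c+\lambda_RL_c\le\alpha^{12}\lambda_RR+A\le\alpha^{13}\lambda_RR .$$
Hence $L_c\le\alpha^{13}R$ and $T_c\le\alpha^{13}(B+A)/\eta$.

Given the search history, the numbers of trials that Table 1 makes on different coins are independent, and each is at most $2m$. Using $e^y\le1+2y$ on $[0,1]$, their sum exceeds $2T_c+2m\ell$ with probability at most $e^{-\ell}\le\xi$. Since $2m\ell\le A$, the cutoff in Step 3 adds at most $\xi$ to the error probability. The total error probability is at most
$$\alpha^{13}\mathbf E[R]+3\xi\le\alpha^{16}(\Psi(B,K)+4\xi).$$
The bound on the number of trials follows from the two cutoffs. □

**Proof of Theorem 1(b) and (c)** For part (c), use Table 2 with $K=B$, where $B\ge1$ is the least integer such that $\Psi(B,B)\le\alpha(\delta+2\xi)$. By Theorem 7(a), $B\le\max\{1,T_P\}$. By Theorem 7(b), the error probability is at most $\alpha^{17}(\delta+6\xi)\le\alpha^{23}\delta$, and the number of trials is as claimed.

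For part (b), let $K_0=\lceil8(\eta\varepsilon)^{-2}\log(4n/\xi)\rceil$. We modify any $(\varepsilon,\delta)$-correct policy so that it tries no coin more than $K_0$ times. Let $\tilde p_i$ be drawn from the posterior of $p_i$ given the first $K_0$ outcomes of coin $i$. All later outcomes of that coin are simulated with bias $\tilde p_i$.

The vector $\tilde p$ and the modified outcome sequences have the same joint law as $p$ and the original sequences. So the selection is ε-optimal for $\tilde p$ with probability at least $1-\delta$. By Hoeffding's inequality, except with probability $\xi$, both $p_i$ and $\tilde p_i$ are within $\eta\varepsilon/4$ of the average of the first $K_0$ outcomes, for every $i$. The modified policy is therefore $((1+\eta)\varepsilon,\delta+\xi)$-correct.

Now carry out the construction at accuracy $(1+\eta)\varepsilon$, with $K=\min\{B,K_0\}$. Take the least $B$ such that $\Psi(B,K)\le\alpha(\delta+3\xi)$. Theorem 7(a), applied to uniform sampling and to the modified policy, shows that $B\le N$ and $B\le\max\{1,T_P\}$. The error probability is at most $\alpha^{17}(\delta+7\xi)\le\alpha^{24}\delta$. The number of trials is as claimed, because $(k_0+1)K_0=O(A_0)$.

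In both parts only polynomially many budgets, levels and phases are examined, so the running time is polynomial. □

## 6. Dependent Priors

The independence assumption cannot be dropped. The prior below is a combinatorial variant of the one in Theorem 9 of Mannor and Tsitsiklis (2004).

**Theorem 9** *Suppose that a randomized polynomial-time algorithm has the guarantee of Theorem 1(a) or 1(b), for some $\zeta\in(0,1)$, for all priors given as lists of bias vectors with their probabilities. Then* NP = RP.

**Proof** Take a set cover instance with $u$ elements, $n$ sets and optimum $k$. Introduce one coin for each set, and a coin 0 with bias $1/2$. With probability $1/2$, hypothesis $H_0$ holds and all set coins have bias 0. For each element $v$, hypothesis $H_v$ holds with probability $1/2u$. Under $H_v$, the sets containing $v$ have bias 1 and the other sets have bias 0. Let $\varepsilon=1/4$ and $\delta=1/20u$.

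Trying the coins of a cover identifies a best coin, so $T_E\le T_P\le k$. The algorithm therefore selects a best coin except with probability $1/10u$, and has $\mathbf E[T]\le t$ for some $t=O(k+\log^2(2nu))$.

Simulate it under $H_0$. It fails to select coin 0 with probability at most $1/5$, and it makes more than $10t$ trials with probability at most $1/5$. The event that it selects coin 0 without trying a set containing $v$ has the same probability under $H_0$ and $H_v$. Under $H_v$ this event is an error, so these probabilities add up to at most $2u/10u=1/5$. With probability at least $2/5$, the sets tried thus form a cover of size at most $10t$.

Applying this to $nu$ disjoint copies of the instance, and keeping the smallest cover found for a copy, absorbs the additive term. We obtain a randomized constant-factor approximation for set cover. Approximating set cover within any constant factor is NP-hard (Bellare et al., 1993). □

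## 7. Concluding Remarks

For every product prior, the sample complexity of exploration is described by stopping problems for single coins. Equation (5) governs the expected number of trials, and $\Psi$ governs the maximum number. The certification cost also explains the effect of knowing the best mean. A candidate that is known to have no possible threat has $G_i^\lambda=m$, whatever the price, and only the search remains.

Three limitations should be noted. The additive term dominates when the prior is so informative that fewer than $A_0$ trials suffice, and it excludes $\varepsilon=0$. The degree of the polynomial running time grows as $\zeta$ decreases. Finally, we do not know whether the factor $\log\log(8/\delta)$ in Theorem 1(c) can be removed without relaxing ε.
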